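\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Beyond the Monotone Regime:\\[2pt]
Near-Optimal Stopping with Perishable Evidence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A device that probes its peers before choosing one for a model exchange risks
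losing them while it probes. Anagnostopoulos showed that a one-step rule solves
this stopping problem in a \emph{monotone} regime. We observe that, from a cold
start and at usual confidence levels, this regime contains only instances in
which probing is worthless. For independent peers with memoryless links, we prove
three guarantees against the fully adaptive optimum, none of which assumes
monotonicity. (i) For arbitrary link hazards, probe caps and staleness penalties,
a polynomial-time policy earns a $(1/4-\eps)$ fraction of the optimal gain, up to
an explicit deadline correction. (ii) For arbitrary hazards, bounded records and
no drift, regret $\eps$ is attainable in quasi-polynomial time. (iii) For a common
hazard and one probe per peer, without drift or deadline, a $(1-\eps)$ fraction is
attainable in polynomial time. The last setting is Pandora's box with disappearing
boxes, where the best known ratios were $1/2$ in general and $1-1/e$ under an
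ordering condition. Our scheme answers the open question of whether $1/2$ can be
beaten, in the variant where opened boxes also disappear.
\end{abstract}

% ==================================================================== section 1
\section{Introduction}
\label{sec:intro}

In decentralised learning over a mobile network, each device chooses its own
exchange partners. Cheap probes help it to choose well, but they take time, and
meanwhile links fail and earlier scores grow stale. The device must decide
\emph{whom to probe next, and when to commit}.

\citet{prose} formulates this as an optimal-stopping problem and proposes the
policy PROSE. The main result there, Theorem~8, folds waiting into a constant
outside option and assumes that the remaining probe-versus-stop problem is
monotone: once one more probe is unprofitable, it stays unprofitable. The one-step
rule is then optimal, PROSE does not stop too early, and its regret is at most the
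number of remaining stages times the largest cost of a stage.

Monotonicity excludes evidence that becomes useful only after several probes,
which is how confidence bounds usually behave (\Cref{prop:cold}). It also leaves
open the choice of whom to probe, in which a short-lived peer competes for time
with a promising one.

\paragraph{Contribution and scope.}
Let $V^\star$ be the optimal expected gain over the outside option. The optimum
ranges over all policies, including those that watch every link, interleave
probes, and return to earlier peers.
\begin{enumerate}
\item \textbf{A constant factor for arbitrary hazards.} With $H$ probe slots and
at most $m$ probes per peer, a polynomial-time policy earns
$\bigl(\frac14(1-\frac{m-1}{H})-\eps\bigr)V^\star$. The key step bounds the worth
of a peer by its worth at the price of time prevailing when an independent copy of
its link fails (\Cref{sec:quarter}).
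\item \textbf{Vanishing regret.} For drift-free records of bounded size, a
quasi-polynomial-time policy earns $V^\star-\eps$, whatever the hazards and the
deadline (\Cref{sec:qptas}).
\item \textbf{A polynomial-time approximation scheme.} For a common hazard and one
probe per peer, without drift or deadline, a polynomial-time policy earns
$(1-\eps)V^\star$. Values and costs are unrestricted, and the running time is
uniform in the hazard. This improves the ratio $1/2$ of \citet{kishore} and, for
free acquisition, the conditional ratio $1-1/e$ of \citet{brownuru}
(\Cref{sec:ptas}).
\end{enumerate}
We assume independent peers with known score laws and exponential link lifetimes.
Future contacts enter only through the outside option, as in the theorem we
improve.

% ==================================================================== section 2
\section{Related Work}
\label{sec:related}

\paragraph{Search with disappearing alternatives.}
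With permanent links and one probe per peer, the index rule of \citet{weitzman} is
optimal. \citet{brownuru} let alternatives disappear and obtain $1-1/e$ when two
orderings of the alternatives agree. The work closest to ours is \citet{kishore},
who proves an unconditional $1/2$ for a common removal rate, shows that neither
block-wise lists nor the Lagrangian bound of Brown and Uru can give more, and asks
whether $1/2+c$ is achievable. For known deadlines, \citet{qin} obtain $1/2$,
improving on \citet{amanatidis}. All these results concern a single inspection per
alternative.

\paragraph{Multi-stage inspection and impatient jobs.}
For permanent alternatives, constant factors are known for budgeted learning
\citep{guha} and for search over Markov decision processes \citep{bowers,chawla}.
Unequal departure rates have been studied for jobs with known, additive rewards
\citep{cygan,segev,xu}. We know of no earlier constant factor that combines
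repeated costly probes, a single selection and unequal hazards.

\paragraph{Borrowed techniques.}
\Cref{sec:quarter} uses Lagrangian relaxation into single-arm policies
\citep{whittle,guha} and simulation-based attenuation \citep{ma}.
\Cref{sec:qptas} follows the round-and-count strategy of \citet{segev}.
\Cref{sec:ptas} uses capped values \citep{kww} and the threshold argument of
\citet{samuelcahn}, as do \citet{qin} and \citet{kishore}. It also uses the
shifting technique \citep{hochbaum}, grouping of small items by rounded signatures
\citep{fulixu}, and tensorisation of maximal correlation \citep{witsenhausen}.

% ==================================================================== section 3
\section{The Probe-versus-Stop Problem}
\label{sec:model}

\subsection{Links, records, and values}
There are $K$ peers, all connected at time $0$, and $H$ slots $0,\ldots,H-1$. At
each time $t\le H$ the receiver sees which peers are connected. It may stop, by
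exchanging with a connected peer or taking the outside option. If $t<H$, it may
instead use slot $t$ to probe one connected peer or to idle. Values are measured
relative to the outside option, which is therefore worth $0$.

\begin{assumption}[Memoryless links]
The link to peer $j$ survives each slot with probability $q_j\in(0,1]$,
independently of everything else. A lost link does not return.
\end{assumption}

\begin{assumption}[Independent records]
The \emph{record} of peer $j$ is a node of a finite acyclic graph with root $o_j$
and depth at most $m$, where $1\le m\le H$. A probe at a non-terminal node $x$
costs $c_j(x)\ge0$. If the link survives the slot, the score is \emph{delivered}
and the record moves to $y$ with probability $P_j(x,y)$, independently of the past.
\end{assumption}

\begin{assumption}[Perishable value]
\label{ass:stale}
An exchange with $j$ at record $x$ is worth at most $v_j(x)$. It is worth exactly
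$v_j(x)$ if the probes of $j$, if any, fill the slots immediately before the
exchange. The instance is \emph{drift-free} if equality always holds.
\end{assumption}

The guaranteed value used by PROSE satisfies \Cref{ass:stale}, because its penalty
for mean evidence age is least when the probes are consecutive and recent. The
\emph{value} of a policy is its expected exchange value minus its expected probe
costs, and $V^\star$ is the largest value. We write $N$ for the input size, with
$H$ in unary, and count arithmetic operations. The randomised constructions below
succeed with probability at least $1-2^{-N}$.

\subsection{The reach of the monotone regime}

\begin{proposition}[Cold starts]
\label{prop:cold}
In the subproblem of \citet[Section~8]{prose}, suppose that no peer has been
probed and that the confidence parameter is $\delta_0\le2e^{-2}\approx0.27$. If the
subproblem is monotone, then stopping at once is optimal.
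\end{proposition}
\begin{proof}
After one probe the confidence radius is $\sqrt{\log(2Km/\delta_0)/2}\ge1$. Scores
lie in $[0,1]$, so the clipped lower bound is still $0$. The first probe cannot
raise the guaranteed value, and the one-step rule stops at stage $0$. In a
finite-horizon monotone problem that rule is optimal \citep{chow}.
\end{proof}

\subsection{Simulated peers}
A receiver can run a policy while replacing some peers by \emph{ghosts}, whose
links and scores it samples privately. It idles when the policy probes a ghost,
and gets nothing when the policy selects one. An idle slot can always be skipped
by sampling its link losses privately and ignoring the affected peers thereafter.
Hence in a drift-free instance a deadline $H\ge Km$ is no restriction.

\begin{lemma}[Ghosts]
\label{lem:ghost}
If each peer is real with probability $\alpha$, independently of the simulated
run, then the receiver earns $\alpha$ times the value of the simulated policy.
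\end{lemma}
\begin{proof}
The simulated payoff is a sum over peers of value received minus costs paid. Each
term is realised exactly when its peer is real.
\end{proof}

% ==================================================================== section 4
\section{A Constant Factor for Arbitrary Hazards}
\label{sec:quarter}

\subsection{Pricing time at the moment of link failure}
A \emph{session} $\sigma$ is a possibly randomised policy for one connected peer.
It probes in zero or more consecutive slots until it exchanges, abandons the peer,
or loses the link. Let $R(\sigma)$ be its value, $A(\sigma)$ its probability of an
exchange, and $L(\sigma)$ its expected number of slots. The link fails at most
once, so
\begin{equation}
(1-q_j)L(\sigma)\le1 .
\label{eq:length}
\end{equation}
Let $D_j$ satisfy $\Prb(D_j\ge u)=q_j^u$ for integers $u\ge0$. For $n\ge1$ put
$d_j(u)=\Prb(\min\{D_j,n-1\}=u)$. Define $\LP(n)$ as the maximum of
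$\sum_j\sum_{u<n}d_j(u)R(\sigma_{ju})$ over sessions $\sigma_{ju}$ started at
$o_j$, subject to
\begin{equation}
\sum_j\sum_{u<n}d_j(u)A(\sigma_{ju})\le1,\qquad
\sum_j\sum_{u\le t}d_j(u)L(\sigma_{ju})\le t+1\quad(0\le t<n).
\label{eq:lp}
\end{equation}
This is a linear programme of polynomial size. Its variables are the probabilities
that $\sigma_{ju}$ reaches $x$ and probes, exchanges or abandons there, and they
obey flow conservation.

\begin{lemma}[Session relaxation]
\label{lem:relax}
$V^\star\le\LP(H)$, and $\LP(n)\ge(n/H)\LP(H)$ for $1\le n\le H$.
\end{lemma}
\begin{proof}
Take optimal multipliers $\tau\ge0$ and $\lambda_t\ge0$ for \eqref{eq:lp} with
$n=H$. The prices $\theta_u=\sum_{t\ge u}\lambda_t$ are non-increasing. Let
$\psi_j(x;\theta)$ be the maximum of $R-\tau A-\theta L$ over sessions started at
$x$. By duality,
\[
\LP(H)=\tau+\sum_{u<H}\theta_u+\sum_j\sum_{u<H}d_j(u)\psi_j(o_j;\theta_u).
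\]
Fix a peer and drop its index. Put $F_H=\psi(\cdot;\theta_{H-1})$ and
$F_t=(1-q)\psi(\cdot;\theta_t)+qF_{t+1}$, so that
$F_0=\sum_ud(u)\psi(\cdot;\theta_u)$. Since $\psi(x;\theta)\ge\max\{0,v(x)-\tau\}$,
\begin{equation}
F_t(x)\ge\max\{0,v(x)-\tau\},\qquad F_t(x)\ge qF_{t+1}(x).
\label{eq:passive}
\end{equation}
We can write $F_{t+1}=\E\psi(\cdot;\Theta)$ for a random price $\Theta\le\theta_t$.
The Bellman inequality for $\psi$ gives
$-c(x)+q\sum_yP(x,y)F_{t+1}(y)\le F_{t+1}(x)+\E\Theta$. By \eqref{eq:length},
\[
F_{t+1}(x)-F_t(x)=(1-q)\,\E\bigl[\psi(x;\Theta)-\psi(x;\theta_t)\bigr]
\le\theta_t-\E\Theta .
\]
Adding the two inequalities yields
\begin{equation}
-c(x)+q\sum_yP(x,y)F_{t+1}(y)\le F_t(x)+\theta_t .
\label{eq:active}
\end{equation}
Consider the potential
$\tau+\sum_{u=t}^{H-1}\theta_u+\sum_{j\text{ connected}}F_{j,t}(x_j)$. By
\eqref{eq:passive} it dominates every stopping reward. By \eqref{eq:passive} and
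\eqref{eq:active}, the potential minus the costs paid is a supermartingale under
every policy. Its initial value is $\LP(H)$, which proves the first claim.

For the second, run each session with probability $n/H$ and abandon at once
otherwise. Then merge all indices $u\ge n-1$ into one mixed session.
\end{proof}

\subsection{The induced policy}
Put $n=H-m+1$ and solve $\LP(n)$. We may assume $R(\sigma_{ju})\ge0$ throughout.
Form a list by writing, for $u=0,\ldots,n-1$ in turn, the entries
\[
(1,u),(2,u),\ldots,(K,u),\ (K,u),\ldots,(2,u),(1,u).
\]
An entry $e=(j,u)$ carries the session $\sigma_e=\sigma_{ju}$, the weight
$w_e=d_j(u)/2$, and an independent coin whose bias $p_e$ is chosen below. The
policy walks down the list. An entry is \emph{available} if no exchange has
occurred, fewer than $n$ slots have elapsed, and its peer is connected and has had
no session. The session is run if the entry is available and its coin shows heads.
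Every session ends by time $H$, and every exchange realises the full value
$v_j(x)$.

Let $y_e=\sum_{e'<e}w_{e'}L(\sigma_{e'})$. Let $f_j$ be the largest convex function
on $[0,\infty)$ with $f_j(s)\le q_j^s\one\{s<n\}$ at all integers $s$.

\begin{lemma}[Demand on one peer]
\label{lem:demand}
For every $j$, the entries of $j$ satisfy $\sum_ew_e/f_j(y_e/2)\le2$.
\end{lemma}
\begin{proof}
Drop the index $j$. For some integer $s_0<n$, the function $f$ interpolates $q^s$
linearly on $[0,s_0]$ and then descends linearly to $f(n)=0$. By \eqref{eq:lp} and
the symmetry of the list, the two entries $(j,u)$ have $y_e\le u+z$ and
$y_e\le u+1-z$ for some $z\in[0,1]$. The function $1/f$ is non-decreasing, and it
is convex on $[u/2,(u+1)/2]$ because $f$ is affine there. The sum is therefore at
most $\E\phi(\min\{D,n-1\})$, where
\[
\phi(u)=\frac12\Bigl[\frac1{f(u/2)}+\frac1{f((u+1)/2)}\Bigr].
\]
For $i<s_0$ we have $f(i+\frac12)=q^i(1+q)/2$, whence
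\[
(1-q)\bigl[q^{2i}\phi(2i)+q^{2i+1}\phi(2i+1)\bigr]=2(1-q)q^i .
\]
As $\phi$ is non-decreasing, the event $D<2s_0$ contributes at most $2(1-q^{s_0})$.
Its complement has probability $q^{2s_0}$, and
$\phi(u)\le1/f(n/2)\le2q^{-s_0}$ for $u<n$. The complement thus contributes at
most $2q^{s_0}$.
\end{proof}

\begin{lemma}[Availability]
\label{lem:avail}
If every entry $e'<e$ is run with probability at most $w_{e'}/4$, then $e$ is
available with probability $a_e\ge w_e/4$.
\end{lemma}
\begin{proof}
Let $j$ be the peer of $e$, and consider the walk with all entries of $j$ deleted.
It is independent of the link and coins of $j$, and agrees with the real walk until
$j$ has a session. Let $Q_e$ be the expectation, in this walk, of
$q_j^S\one\{S<n\}\one\{\text{no exchange before }e\}$, where $S$ counts the slots
used before $e$.

Let $\mathcal E$ be the event that, in the real walk, there is no exchange and no
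session of $j$ before $e$. By \eqref{eq:lp}, and since the weights of $j$ sum to
$1$, we have $\Prb(\mathcal E)\ge1-\frac14-\frac14$. The two walks agree on
$\mathcal E$, so $\E[S\one_{\mathcal E}]\le y_e/4$. Jensen's inequality gives
\[
Q_e\ge\E[f_j(S)\one_{\mathcal E}]
\ge\Prb(\mathcal E)\,f_j\Bigl(\frac{y_e}{4\Prb(\mathcal E)}\Bigr)
\ge\tfrac12f_j(y_e/2).
\]
The same bound holds for the earlier entries of $j$.

If $e$ is available, then so were all earlier entries $e'$ of $j$, and their coins
showed tails. Hence $a_e=Q_e\prod_{e'}(1-p_{e'})$. Telescoping the product,
\[
\frac{a_e}{Q_e}=1-\sum_{e'}\frac{p_{e'}a_{e'}}{Q_{e'}}
\ge1-\sum_{e'}\frac{w_{e'}}{4Q_{e'}}\ge\frac{w_e}{4Q_e},
\]
where the last step is \Cref{lem:demand}.
\end{proof}

\begin{theorem}[Constant factor without monotonicity]
\label{thm:quarter}
In time polynomial in $N$ and $1/\eps$ one can construct a policy of value at least
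\[
\Bigl(\frac14\Bigl(1-\frac{m-1}{H}\Bigr)-\eps\Bigr)V^\star .
\]
\end{theorem}
\begin{proof}
Assume $\eps<1/4$, and choose the biases in list order. If $w_e<\eps/(2Kn)$, put
$p_e=0$. A session is itself a policy, so $R(\sigma_e)\le V^\star$, and these
entries account for at most $\eps V^\star$ of $\LP(n)$.

Otherwise \Cref{lem:avail} gives $a_e\ge\eps/(8Kn)$. Polynomially many simulations
of the walk then give an estimate $\widehat a_e\in[(1-\eps)a_e,(1+\eps)a_e]$. Put
$p_e=(1-\eps)w_e/(4\widehat a_e)\le1$. The entry is run with probability between
$(1-2\eps)w_e/4$ and $w_e/4$, so the induction continues.

Links are memoryless, so a session that starts earns $R(\sigma_e)$ in conditional
expectation. The value is at least $\frac14(1-2\eps)(\LP(n)-\eps V^\star)$, and
\Cref{lem:relax} finishes the proof.
\end{proof}

% ==================================================================== section 5
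\section{Vanishing Regret for Bounded Records}
\label{sec:qptas}

A fixed probe cap and a fixed score alphabet give records of bounded size. In this
case the regret can be made arbitrarily small.

\begin{theorem}[Vanishing regret]
\label{thm:qptas}
Fix $\eps>0$ and $b$. Consider drift-free instances with values and costs in
$[0,1]$ in which each record graph has at most $b$ nodes. A policy of value at
least $V^\star-\eps$ can be computed in time $\exp((\log N)^{O(1)})$.
\end{theorem}
\begin{proof}
Implicit constants may depend on $b$, and we take $\eps$ small. Put
$\ell=\log(K/\eps)$ and $a_j=-\log q_j$, and round the instance as follows.
\begin{itemize}
\item If $a_j>\ell$, set $q_j=0$. Otherwise round $a_j$ up to
$(\eps/H)(1+\eps/\ell)^i$ with $i\ge0$ an integer.
\item Delete transitions of probability below $\eps/K$, round the others down to
powers of $1-\eps$, and renormalise.
\item Round values to multiples of $\eps$, and costs up to $(\eps/H)(1+\eps)^i$
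with $i\ge0$ an integer.
\end{itemize}
There remain $(\log N)^{O(1)}$ kinds of peer. Backward induction on the time and
the number of connected peers of each kind at each node solves the rounded
instance within the stated time. It suffices to show that an optimal policy for
either instance can be simulated in the other with loss $O(\eps)$.

Generate each simulated link outcome and score from the real one by a maximal
coupling. At its first disagreement a peer becomes a ghost. Given the simulated
run, a step with simulated probability $p$ and real probability $p'$ disagrees
with probability $(1-p'/p)^+$.

Except with probability $O(\eps)$, the simulated run uses no deleted transition
and has no peer $j$ connected at a time $t$ with $ta_j>\ell$. On such a run,
suppose that $j$ is selected at time $t\le H$. Its link disagrees with probability
at most $t(\eps/H+\eps a_j/\ell)\le2\eps$, and its scores with probability
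$O(\eps)$. So the expected exchange value falls by $O(\eps)$.

Real costs are at most $\eps$ plus $1+\eps$ times the simulated costs. The latter
have expectation at most $1+\eps$, since an optimal policy has non-negative value.
Rescaling $\eps$ completes the proof.
\end{proof}

% ==================================================================== section 6
\section{An Approximation Scheme for a Common Hazard}
\label{sec:ptas}

In this section all links have survival probability $q=1-h$, the instance is
drift-free, and $H\ge K$. Each peer can be probed once, at cost $c_j$, which
reveals its value $X_j\ge0$. An unprobed peer is worth $0$. The case $q=1$ is that
of \citet{weitzman}, so we assume $0<q<1$. We take $\eps$ small, with $1/\eps$ an
integer.

We treat two timings together. The \emph{base model} is that of \Cref{sec:model}.
In the \emph{late-loss model}, the score is always delivered, and the receiver may
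also stop after seeing it and before that slot's link losses. This is variant~U of
\citet{kishore}. The delivery probability $q_0$ is $q$ in the first model and $1$
in the second.

We first solve horizons of a bounded number of link lifetimes, and then cut a
general episode into such periods. Write $V_T$ for the optimal value with $T$
slots.

\subsection{Surplus and overflow}
A peer with $q_0\E X_j\le c_j$ contributes at most $0$ to any policy and can be
replaced by a ghost, so we discard it. For the others, let $\sigma_j$ be the least
solution of $q_0\E(X_j-\sigma_j)^+=c_j$. Define the capped value, the overflow and
the surplus above $y\ge0$ by
\[
Y_j=\min\{X_j,\sigma_j\},\qquad O_j=X_j-Y_j,\qquad
u_j(y)=q_0\E(Y_j-y)^+=\bigl(q_0\E(X_j-y)^+-c_j\bigr)^+ .
\]
Let $\mathcal D$ be the set of peers whose scores are delivered, and $J$ the
selected peer, with $X_J=Y_J=0$ if there is none. Expected costs equal
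$\E\sum_{\mathcal D}O_j$, so every policy has value
\begin{equation}
\E\Bigl[Y_J-\sum_{j\in\mathcal D\setminus\{J\}}O_j\Bigr].
\label{eq:capped}
\end{equation}

\begin{lemma}[Surplus bounds]
\label{lem:surplus}
If $V_T\le1$, then every $T$-slot policy has $\E\sum_{j\text{ probed}}u_j(2)\le1$,
and an optimal one has $\E\sum_{\mathcal D\setminus\{J\}}O_j\le3$.
\end{lemma}
\begin{proof}
Let $a$ be the maximum of the first expectation. Take a maximiser that probes only
peers with $u_j(2)>0$, and make it exchange at the first delivered $X_j>2$. Let $p$
be the probability that this happens. The expected surplus forgone afterwards is at
most $a$, since fewer peers and slots remain. Thus $1\ge V_T\ge2p+(1-p)a$, which
forces $a\le1$. Consequently $\E Y_J\le2+a\le3$. The second claim follows from
\eqref{eq:capped} and $V_T\ge0$.
\end{proof}

\subsection{Bounded instances}
In a \emph{bounded instance} the values lie in $\{0,\eps,\ldots,M\}$, with
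$M\ge1$, and a probe of $j$ pays an amount $g_j$ of either sign. Delivery of the
value $M$ forces an immediate exchange. The \emph{size} of $j$ is
$\mu_j=|g_j|+\Prb(X_j>0)$.

\begin{lemma}[Additive scheme]
\label{lem:bounded}
Fix $\eps,M,\Gamma,C$. Consider bounded instances with $hT\le C$ in which every
set of at most $T$ peers has total size at most $\Gamma$. In time polynomial in
$K$ and $T$ one can compute a number $v\ge V_T-\eps$ and a policy of value at
least $v$ that uses at most $T+1/(3h)$ slots.
\end{lemma}
\begin{proof}
We choose a small constant $\xi$ and then a large constant $\Lambda>\Gamma$.
Implicit constants do not depend on $\xi$ or $\Lambda$.

\emph{Rounding.} Call $j$ \emph{light} if $\mu_j\le\Lambda/T$, \emph{medium} if
$\Lambda/T<\mu_j\le1/\Lambda$, and \emph{big} otherwise. Fewer than $T$ peers are
not light, so their total size is at most $\Gamma$. Hence there are at most
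$\Gamma\Lambda$ big peers and $n\le\Gamma T/\Lambda$ medium peers. For large
$\Lambda$ we have $n\le\min\{T,1/(3h)\}$.

Let $z_j=(g_j,\Prb(X_j=\eps),\ldots,\Prb(X_j=M))$. For light $j$, round the
coordinates of $z_j$ towards zero to multiples of $\xi/T$, and call the result its
\emph{type}. Each big peer is a type of its own. For medium $j$, round $z_j/\mu_j$
towards zero to multiples of $\xi$, call the result $s$ its \emph{shape}, and
replace $z_j$ by $\mu_js$. The numbers of types and shapes are constants, and the
latter does not depend on $\Lambda$.

Over $2T$ slots the payoff is bounded in absolute value by $M+2\Gamma$, and the
probed vectors change by $O(\xi)$ in total. Coupling the scores shows that the
value of every policy changes by $O(\xi)$. We now work in the rounded instance.

\emph{List policies.} Put the medium peers of each shape in a fixed list. A
\emph{list policy} accesses them only by \emph{attempting} the next peer of a list.
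That peer is probed if it is connected, and is passed over in no time otherwise.
At time $t$, the peers not yet attempted are independently connected with
probability $q^t$. A sufficient state consists of the time, the list positions, the
number of connected unprobed peers of each type, and the number of connected probed
peers of each positive value. There are polynomially many states, so backward
induction finds the best list policy with $T+n$ slots.

It remains to simulate an optimal $T$-slot policy $\pi$ by a list policy. We may
assume that $\pi$ ignores a peer whose probe did not deliver a positive value.

\emph{Emulating a medium probe.} Light and big peers represent themselves. The
links of the unprobed medium peers seen by $\pi$ are sampled privately. Extend each
list by infinitely many ghosts of the same shape with $\mu_i=1/\Lambda$, whose
attempts take no time.

Suppose $\pi$ probes a medium peer $j$ of shape $s$. Let $\bar s\le1$ be $q_0$
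times the sum of the probability coordinates of $s$. Set $x=\mu_j$ and repeat the
following step, in which $i$ is the next peer of the list, $t'$ is the real time,
and $\nu=q^{t'}\mu_i$.
\begin{itemize}
\item If $\nu\ge x$, attempt $i$ with probability $x/\nu$, and finish.
\item If $\nu<x$, attempt $i$. Finish if a positive value is delivered, and
otherwise replace $x$ by $(x-\nu)/(1-\bar s\nu)$.
\end{itemize}
An update lowers $x$ by at least $\nu(1-x)\ge\nu/2$. So the loop ends, and the
attempted values of $\nu$ sum to at most $3/\Lambda$. An attempt succeeds with
probability $\bar s\nu$, so by backward induction this sum has expectation exactly
$\mu_j$. The delivered value therefore has the correct law, and the probe payments
have the correct mean.

A peer that delivers a positive value represents $j$ from then on. The real probes
in these loops take at most $n$ \emph{extra} slots in all. The slot that $\pi$
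spends on $j$ is matched by an idle slot, placed before the loop in the base model
and after it in the late-loss model. A representative lost in an extra slot
continues as a ghost. The simulated run then has exactly the law of $\pi$.

\emph{The loss.} Given the simulated run, each representative is lost in an extra
slot with probability at most $hn=O(1/\Lambda)$. This costs $O(1/\Lambda)$.

Next fix a shape. Let $Z_0\le\Gamma$ be the sum of $\mu_i$ over its real list, and
$Z$ the sum over its attempted peers, ghosts included. The ghosts at the end of the
list cost at most $M\,\E(Z-Z_0)^+$. Since medium peers exist, $T>\Lambda^2$. Hence
$q^{-(T+n)}=O(1)$ and $q^{-(n+1)}=1+O(1/\Lambda)$. Let $t_j$ be the simulated time
at which $j$ is probed, or $T$ if it never is, and put
\[
\bar Z=\sum_j\mu_jq^{-t_j}\one\{j\text{ is connected at }t_j\text{ in the simulation}\},
\]
summing over the shape. The summands are terminal values of orthogonal stopped
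martingales. So $\E\bar Z=Z_0$ and
$\Var\bar Z\le q^{-T}\sum_j\mu_j^2=O(1/\Lambda)$.

The loop for $j$ adds $O(1/\Lambda)$ to $Z$, with conditional mean at most
$\mu_jq^{-t_j-n-1}$. Thus $Z$ is at most $q^{-(n+1)}\bar Z$ plus a martingale of
variance $O(\E Z/\Lambda)=O(1/\Lambda)$. It follows that
$\E(Z-Z_0)^+=O(\Lambda^{-1/2})$.

Choose $\xi$ so that rounding changes values by at most $\eps/4$. Then choose
$\Lambda$ so that the simulation loses at most $\eps/2$ over all shapes. The value
of the best list policy minus $\eps/4$ serves as $v$.
\end{proof}

\subsection{Horizons of a few link lifetimes}
The next proof removes the boundedness assumptions. Abundant values can be treated
as an outside option, while very large values are too risky to hold.

\begin{proposition}[Short horizons]
\label{prop:short}
Fix $\eps$ and $C$. If $1\le hT\le C$, then in polynomial time one can compute a
number $\widehat g\ge(1-\eps)V_T$ and a policy of value at least $\widehat g$ that
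uses at most $T+1/h$ slots.
\end{proposition}
\begin{proof}
Replace $T$ by $\min\{T,K\}$, which does not change $V_T$, and assume $V_T>0$. It
suffices to achieve $\widehat g\ge V_T-O(\eps)\lambda$, with an absolute constant,
given any $\lambda\ge V_T$. Indeed $\max_ju_j(0)\le V_T\le\sum_ju_j(0)$, so we may
start from $\lambda=\sum_ju_j(0)$ and halve it while $\widehat g\le\lambda/4$. This
preserves $\lambda\ge V_T$ and ends after $O(1+\log K)$ rounds with
$\widehat g\ge(1-O(\eps))V_T$. We scale so that $\lambda=1$; then $u_j(y)\le1$. Put
\[
\gamma=e^{-2(C+1)},\qquad C_1=\frac4{\gamma\eps^2},\qquad
\Lambda=\frac{3(C_1+1)}\eps,\qquad\Gamma=C_1+\Lambda(C+1).
\]

\emph{Step 1: raising the outside option.} Call $j$ \emph{heavy at $y$} if
$u_j(y)>\Lambda h$, and let $U(y)$ be the sum of $u_j(y)$ over such peers. Suppose
$U(y)>C_1$. Then some set $\mathcal R(y)$ of heavy peers has total surplus in
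$(C_1,C_1+1]$, and hence at most $\eps/(3h)$ members. Also $h<1/\Lambda$, so a link
survives $T+1/h$ slots with probability at least $\gamma$.

We have $U(2)\le C_1$, for otherwise probing $\mathcal R(2)$ would collect expected
surplus above $\gamma C_1>1$, contradicting \Cref{lem:surplus}. Let $y_1\in[0,2]$
be the least multiple of $\eps$ with $U(y_1)\le C_1$, and put $y_2=y_1+\eps$. The
\emph{shifted instance} has values $(X_j-y_2)^+$ and the same costs. Its $T$-slot
optimum $V'$ satisfies $V_T-y_2\le V'\le1$.

We claim that a shifted policy of value $v$ using at most $T+2/(3h)$ slots yields a
policy using at most $T+1/h$ slots, with value at least
\begin{equation}
y_2+(1-\eps)v-4\eps .
\label{eq:lift}
\end{equation}
Reserve each peer independently with probability $\eps$, and run the shifted policy
with the reserved peers as ghosts. If $y_1=0$, \Cref{lem:ghost} already gives
\eqref{eq:lift}. Otherwise put $y=y_1-\eps$. If no real peer has been selected,
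probe the reserved members of $\mathcal R(y)$ in turn and exchange at the first
delivered $X_j>y$. This fallback wastes no overflow, so by \eqref{eq:capped} we may
credit it with $Y_J$.

Let $Z$ be the sum of $u_j(y)$ over the reserved members of $\mathcal R(y)$ that
survive all $T+1/h$ slots. Condition on the reservations, the links and the run
before the fallback. If the fallback then succeeds with probability $p$, it earns
at least $py+(1-p)Z$. Since $\E Z\ge4/\eps$ and $\Var Z\le\E Z$, Chebyshev's
inequality gives $\Prb(Z<2)\le\eps$. The fallback thus falls short of
$y=y_2-2\eps$ by at most $2\eps$ in expectation, which proves \eqref{eq:lift}.

From now on $X_j$ denotes the shifted value, $u_j=u_j(y_1)$, and heavy means heavy
at $y_1$. Discard the peers with $q_0\E X_j\le c_j$. The others have
$\sigma_j>y_2$, and therefore
\begin{equation}
q_0\Prb(X_j>0)\le u_j/\eps,\qquad 0<q_0\E X_j-c_j\le u_j .
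\label{eq:weights}
\end{equation}
Every set of at most $(C+1)/h$ peers has $\sum u_j\le\Gamma$. The number of heavy
peers is $n_0\le\eps/(3h)$.

\emph{Step 2: stopping at large values.} Let $M$ be the least multiple of $\eps$
with $M\ge3\Gamma^2/\eps$, and call a value \emph{large} if it is at least $M$. Put
$g_j=q_0\E(X_j-M)^+-c_j\le u_j$. The \emph{truncated payoff} of a run is
$\sum_{j\text{ probed}}g_j+\min\{X_J,M\}$. For a policy that exchanges at the first
large value delivered, its expectation is the true value. We construct such a
policy with $T+n_0$ slots and value at least $V'-2\eps$.

Let $\pi$ be optimal for the shifted instance. Its value is non-negative, so
\eqref{eq:weights} gives $\E\sum_{\mathcal D\setminus\{J\}}X_j\le\Gamma$. Hence the
probability that $\pi$ sees a first large value and loses that peer before stopping
is at most $\Gamma/M$. Each further slot begun with that peer connected involves a
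separate exposure to loss of probability $h$. So there are at most $\Gamma/(hM)$
such slots in expectation.

Let $\pi'$ be $\pi$ made to exchange at the first large value. It loses at most the
expected sum of $g_j^+$ over the probes it omits. The part of this sum due to peers
that are not heavy is at most
\[
\Lambda h\cdot\frac\Gamma{hM}+\frac\Gamma M\cdot\Gamma\le\frac{2\Gamma^2}M .
\]
To recover the rest, spend $n_0$ initial slots probing the heavy peers with
$g_j>0$. Then simulate $\pi'$, reusing these scores and treating the peers lost in
the initial slots as ghosts. Each peer is real with probability
$q^{n_0}\ge1-\eps$, independently of the simulated run. As in \Cref{lem:ghost}, the
expected truncated payoff is at least $q^{n_0}(V'-2\Gamma^2/M)$.

Finally, make this policy exchange if a large value is delivered in the initial
slots. When $g_j>0$, \eqref{eq:weights} gives $q_0M\Prb(X_j\ge M)\le u_j$, so this
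event has probability at most $C_1/M$. On it, the truncated payoff changes from at
most $M+\Gamma$ to at least $M$. The total loss is at most
$\eps+3\Gamma^2/M\le2\eps$.

\emph{Step 3: solving the bounded instance.} Round $\min\{X_j,M\}$ down to a
multiple of $\eps$, which loses at most $\eps$. By \eqref{eq:weights},
$|g_j|\le Mu_j/\eps$. Also $\Prb(X_j>0)\le2u_j/\eps+2h$, because $q_0<1/2$ implies
$h>1/2$. So any $T+n_0$ peers have total size bounded in terms of $\eps$ and $C$.
\Cref{lem:bounded}, with horizon $T+n_0$, returns $v\ge V'-4\eps$ and a policy
using at most $T+2/(3h)$ slots. Take $\widehat g$ to be \eqref{eq:lift}, and
rescale $\eps$.
\end{proof}

\subsection{Cutting the episode into independent periods}
Put $r=1/\eps$, $\delta=\eps^6$ and $W=\lceil\log(1/\delta)/h\rceil$, so that
$q^W\le\delta$ and $W\ge1/h$. Choose an \emph{offset} $i\in\{1,\ldots,r(r+2)\}$.
Divide time into period $0$, of length $T_0=iW$, then a gap of length $(r+5)W$, and
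then periods $1,\ldots,K$ of length $T_k=rW$, separated by gaps of length $2W$.
Let $t_k$ be the start of period $k$. For a uniformly random offset, a given slot
lies in a gap with probability at most
\begin{equation}
\frac{(r+5)+2r}{r(r+2)}\le3\eps .
\label{eq:gap}
\end{equation}

The \emph{relay problem} plays the periods in order, until an exchange occurs, and
gives each period a fresh, independent population. The population $\mathcal P_k$
contains a copy of each peer independently with probability $\rho_k$, where
$\rho_0=1$ and $\rho_k=q^{t_k-(r+3)W}$ for $k\ge1$. Copies can be selected only in
their own period.

Let $G_k(S,\omega)$ be the optimal $T_k$-slot value with peer set $S$ and values
$(X_j-\omega)^+$, for $\omega\ge0$. It lies in $[0,V^\star]$, is non-decreasing in
$S$, and is non-increasing and $1$-Lipschitz in $\omega$. The optimal relay values
are
\[
B_{K+1}=0,\qquad B_k=B_{k+1}+\E G_k(\mathcal P_k,B_{k+1}).
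\]

\begin{lemma}[Playing the relay]
\label{lem:relay}
Consider a relay policy that uses at most $T_k+W$ slots in period $k$ and has
non-negative expected payoff in each period. The receiver can earn at least
$1-2\delta$ times its value. In particular $B_0\le2V^\star$.
\end{lemma}
\begin{proof}
Give every peer the label $0$ and, independently for each $k\ge1$, the label $k$
with probability $q^{kW}$. A peer has one copy for each of its labels. The copy
with the largest label is real, and the others are independent ghosts. Start period
$k\ge1$ at time $s_k=T_0+W+(k-1)(r+1)W$, with the copies of label $k$ that are then
connected. Since $q^{kW+s_k}=\rho_k$, this reproduces the relay problem.

Given the simulated run up to the end of period $k$, each copy in that period is
real with probability $\prod_{l>k}(1-q^{lW})\ge1-2\delta$. Apply \Cref{lem:ghost}
to each period.
\end{proof}

A real policy has two advantages over the relay. It has information about future
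populations, and it can hold a probed peer across a gap. Both are worth little.

\begin{lemma}[The relay is nearly optimal]
\label{lem:cut}
For some offset, $B_0\ge(1-O(\eps))V^\star$, with an absolute constant.
\end{lemma}
\begin{proof}
Scale so that $V^\star=1$. Then $2\ge B_0\ge B_1\ge\cdots$. Fix an optimal policy
that never idles, and let the links continue to evolve after it stops. By
\eqref{eq:gap} and \Cref{lem:surplus}, we can fix an offset for which each of the
following is $O(\eps)$: the probability that $J$ is probed in a gap, the
probability that the last slot used is in a gap, and the expected sum of $u_j(2)$
over probes in gaps. Since $X_j\le2+(X_j-2)^+$, peers probed in gaps contribute at
most $O(\eps)$ to the value.

Let $\kappa$ be the first period by whose end the policy has stopped. If $J$ is
probed in a period $l$, put $\Xi=\min\{X_J,B_{l+1}\}$, so that
$X_J=(X_J-B_{l+1})^++\Xi$. Otherwise put $\Xi=0$. Let $S_k$ be the set of peers
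connected at $t_k$, and $R_k=G_k(S_k,B_{k+1})$.

Given the history at $t_k$, the probes in period $k$ define a $T_k$-slot policy on
a subset of $S_k$. Let this policy take the best connected peer it has probed when
the period or the episode ends. If $J$ was probed in period $k$, it is connected at
that moment. Therefore
\begin{equation}
1\le O(\eps)+\sum_k\E\bigl[\one\{\kappa\ge k\}R_k\bigr]+\E\,\Xi .
\label{eq:split}
\end{equation}
As $q^{t_k}\le\rho_k$, we have $\E R_k\le B_k-B_{k+1}$. As $0\le R_k\le1$, also
$\sum_k\Var R_k\le B_0\le2$.

\emph{Information about future populations.} Let $\mathcal F_l$ be the history to
the end of period $l$. For $k>l$, the set $S_k$ arises from the peers then
connected by keeping each independently with a probability $\alpha\le\delta^{k-l}$.
Let $I'$ and $I$ indicate that a given peer is connected at the earlier and the
later time, and let $p=\E I'$. Then $\E[I-p\alpha\mid\mathcal F_l]=\alpha(I'-p)$,
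whose variance is at most $\alpha\Var I$. Expand $R_k$ in the orthogonal basis of
products of centred indicators. Conditioning maps these products to orthogonal
products, so
\[
\Var\E[R_k\mid\mathcal F_l]\le\delta^{k-l}\Var R_k .
\]
Put $\Delta_l=\sum_{k>l}(\E[R_k\mid\mathcal F_l]-\E R_k)$. Grouping terms by $k-l$
and using Minkowski's inequality,
\[
\Bigl(\sum_l\E\Delta_l^2\Bigr)^{1/2}
\le\sum_{d\ge1}\delta^{d/2}\Bigl(\sum_k\Var R_k\Bigr)^{1/2}=O(\eps).
\]
Now $\one\{\kappa\ge k\}=1-\sum_{l<k}\one\{\kappa=l\}$ and
$\{\kappa=l\}\in\mathcal F_l$. By the Cauchy--Schwarz inequality,
\begin{equation}
\begin{split}
\sum_k\E\bigl[\one\{\kappa\ge k\}R_k\bigr]
&=\sum_k\Prb(\kappa\ge k)\E R_k-\sum_l\E\bigl[\one\{\kappa=l\}\Delta_l\bigr]\\
&\le B_0-\E B_{\kappa+1}+O(\eps).
\end{split}
\label{eq:cov}
\end{equation}

\emph{Holding across a gap.} Since $\Xi\le2$, by \eqref{eq:split} and
\eqref{eq:cov} it remains to show that $\Prb(\Xi>B_{\kappa+1}+3\eps)=O(\eps)$. On
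this event $J$ is probed in a period $l<\kappa$. We may ignore the case in which
the last slot is in a gap, so $J$ is connected at $t_\kappa$. By
\Cref{lem:surplus}, the expected number of delivered peers with $O_j>\eps$ is at
most $1+3/\eps$. Each survives the next full gap with probability at most $\delta$,
so we may also assume $O_J\le\eps$.

Let $y$ be the largest multiple of $\eps$ not exceeding $\Xi-\eps$. Then
$Y_J\ge y$, $B_{l+1}\ge y$ and $B_{\kappa+1}<y-\eps$. Let $k=k(y)$ be the least
index with $B_{k+1}<y-\eps$, so that $l<k\le\kappa<K$. There are at most $2/\eps$
possible values of $y$. It therefore suffices to prove, for each of them, that
\begin{equation}
\sum_ja_j\Prb(Y_j\ge y)\le\eps^2,
\label{eq:stale}
\end{equation}
where $a_j$ is the probability that $j$ is probed in a period before $k$ and is
connected at $t_k$. (That event is independent of $Y_j$.)

Suppose \eqref{eq:stale} fails. There is at most one probe per slot, and a gap
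precedes $t_k$, so $\sum_ja_j\le\delta/h$. Also
$a_j\le q^{t_k}\le\delta\rho_{k+1}$. By thinning $\mathcal P_{k+1}$ we can thus
mark each peer with $\sigma_j\ge y$ independently with probability
$a_j/\sqrt\delta$. The number $\nu$ of marked peers has $\E\nu\le\sqrt\delta/h$.

Probe the marked peers in turn, and exchange at the first delivered $Y_j\ge y$.
This wastes no overflow. It fails only if no marked peer has $Y_j\ge y$, or
$\nu>rW$, or the first such peer is lost within $\nu$ slots. These events have
probabilities at most $e^{-\eps^2/\sqrt\delta}=e^{-1/\eps}$, $\sqrt\delta$ and
$\sqrt\delta$, which sum to at most $\eps/2$. By \eqref{eq:capped},
\[
B_{k+1}\ge\E G_{k+1}(\mathcal P_{k+1},0)\ge y(1-\eps/2)\ge y-\eps,
\]
contradicting the choice of $k$.
\end{proof}

\begin{theorem}[Approximation scheme]
\label{thm:ptas}
Fix $\eps>0$. For the instances of this section, under either timing, a policy of
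value at least $(1-\eps)V^\star$ can be constructed and run in randomised
polynomial time. The polynomial does not depend on $q$.
\end{theorem}
\begin{proof}
For each offset, every period satisfies $1\le hT_k\le C$ with
$C=r(r+2)(1+\log(1/\delta))$. Let $\widehat g_k(S,\omega)\in[0,V^\star]$ be the
output of \Cref{prop:short} for the instance defining $G_k(S,\omega)$. Put
$\omega_{K+1}=0$. For $k=K,\ldots,0$, let $\omega_k$ be $\omega_{k+1}$ plus a sample
mean of $\widehat g_k(\mathcal P_k,\omega_{k+1})$. By Hoeffding's inequality,
polynomially many samples make every sampling error at most $\eps V^\star/(K+1)$.

The map $\omega\mapsto\omega+(1-\eps)\E G_k(\mathcal P_k,\omega)$ is non-decreasing
and $1$-Lipschitz, and its value at $(1-\eps)B_{k+1}$ is at least $(1-\eps)B_k$.
Induction gives $\omega_0\ge(1-\eps)B_0-\eps V^\star$.

In period $k$ of the relay, use the policy of \Cref{prop:short} for the observed
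population and the values $(X_j-\omega_{k+1})^+$, exchanging only if
$X_j>\omega_{k+1}$. It uses at most $T_k+W$ slots and has non-negative expected
payoff. The resulting value $b_k$ from period $k$ onwards satisfies
\[
b_k\ge\E\widehat g_k(\mathcal P_k,\omega_{k+1})+\min\{\omega_{k+1},b_{k+1}\},
\]
so $b_0\ge\omega_0-\eps V^\star$. Choose the offset with the largest $\omega_0$. By
\Cref{lem:relay,lem:cut}, the receiver earns $(1-O(\eps))V^\star$. After idle slots
are skipped, it uses at most $K\le H$ slots. Rescaling $\eps$ completes the proof.
\end{proof}

% ==================================================================== section 7
\section{Special Cases and Limits}
\label{sec:limits}

\begin{corollary}[Disappearing boxes]
Pandora's box problem in which opened and unopened boxes disappear at a common
rate has a randomised polynomial-time approximation scheme.
\end{corollary}
\begin{proof}
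This is the late-loss model of \Cref{thm:ptas}. If no box survives a round, it is
optimal to open the single most profitable box, if there is one.
\end{proof}

\begin{corollary}[The price of staleness]
Without a deadline, and under any staleness penalty allowed by \Cref{ass:stale}, a
polynomial-time policy earns a $(1/4-\eps)$ fraction of the \emph{drift-free}
optimum.
\end{corollary}
\begin{proof}
Apply \Cref{thm:quarter} with accuracy $\eps/2$ to the drift-free instance with
$H=\lceil Km/\eps\rceil$. The policy consists of sessions, so staleness does not
change its value.
\end{proof}

% ==================================================================== section 8
\section{Discussion}
\label{sec:discussion}

Our theorems replace monotonicity by independence and memoryless links. Where a
problem is known to be monotone, the one-step rule remains the simplest choice.
Drift enters our model only as a penalty on old evidence; score laws that change
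with calendar time are not covered.

The exponents in \Cref{thm:qptas,thm:ptas} grow rapidly with $1/\eps$, so these
results concern complexity, and \Cref{thm:quarter} is the natural candidate for
implementation. We do not claim that its constant is tight. We leave open whether
\Cref{thm:ptas} extends in polynomial time to unequal hazards or several probes.
We also do not treat variant~R of \citet{kishore}, in which opened boxes never
disappear.

% ==================================================================== section 9
\section{Conclusion}
\label{sec:conclusion}

Peer selection with perishable evidence admits guarantees outside the monotone
regime. Pricing time at the moment of link failure gives a constant factor for
arbitrary hazards and probe caps, and rounding gives vanishing regret for bounded
records. For a common hazard and a single probe, an episode splits into nearly
independent periods of a few link lifetimes. This raises the polynomial-time ratio
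from $1/2$ to $1-\eps$.

\end{document}
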